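\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tNN}{\hat\tau_{\mathrm{NN}}}
\newcommand{\tT}{\hat\tau_{\mathrm{tour}}}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf When Is the Matched Win Ratio Consistent?\\ Exact Conditions and a Universal Pairing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
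\maketitle

\begin{abstract}
Win Ratio analyses compare treated and control patients in pairs. \citet{EJ} showed that nearest-neighbor pairing consistently estimates the probability $\tau_\star$ that a treated patient beats a control with the same covariates. They assume a compact covariate space, strict overlap and a continuous outcome model. We determine how far this consistency extends. Compactness and strict overlap can always be removed. For discrete outcomes, and for outcomes with conditional densities, continuity can be removed if and only if the covariate law has a uniform integrability property that we call being \emph{hub-free}. A Gaussian law on a Hilbert space is hub-free if and only if its number of covariance eigenvalues per dyadic interval is bounded. With Brownian covariates, a treatment that benefits $99\%$ of patients can lose asymptotically all its matched comparisons in a randomized trial. The same spectral condition characterizes Lebesgue differentiation in measure for Gaussian laws. We then give a tuning-free pairing that converges almost surely whatever the covariate law. Finally, we characterize the clinical orders for which $\tau_\star$ can be estimated with no condition on the outcome model, and show that this pairing succeeds for all of them.
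\end{abstract}

\section{Introduction}

Clinical studies often record several endpoints of unequal importance. The Win Ratio \citep{Pocock} and Generalized Pairwise Comparisons \citep{Buyse} summarize them by comparing a treated patient with a control, most important endpoint first, and counting wins. The meaning of this count depends on which pairs are formed. \citet{EJ} proposed to target, informally,
\[
\tau_\star=\P\big(Y_i(1)\succ Y_j(0)\mid X_i=X_j\big)\,,
\]
the win probability between two patients with the same covariates, averaged over the population. Their main result (Theorems 1 and 2 there) is that pairing each patient with the nearest patient of the other arm estimates $\tau_\star$ consistently, in randomized controlled trials (RCTs) and in observational studies. It requires a compact covariate space, propensity scores bounded away from $0$ and $1$, and conditional win probabilities that are continuous in the covariates.

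None of these conditions is needed to identify $\tau_\star$, so one may ask whether they are needed to estimate it. We find two obstacles. The first comes from the covariates. When they are curves, such as baseline monitoring traces, a small and atypical group of patients may supply nearly all the matches. The second comes from the outcomes. An endpoint may be tied between patients with identical covariates and never tied between patients with merely close ones. We describe exactly when the first obstacle occurs, and remove it by changing the pairing. We also describe exactly the clinical orders for which the second obstacle defeats every estimator.

\subsection{Contributions and outline of the paper}

Section~\ref{sec:frame} sets up the framework and introduces \emph{regularity}, a weak substitute for continuity that is automatic for most outcome types.

In Section~\ref{sec:nn}, Theorem~\ref{thm:nn} extends the consistency theorem of \citet{EJ} to any complete separable metric space and to propensity scores in $(0,1)$. It also gives a necessary and sufficient condition on the covariate law for consistency under all regular models. Theorem~\ref{thm:gauss}, our main technical result, decides this condition for every Gaussian law on a Hilbert space.

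In Section~\ref{sec:tour}, we pair patients along a short tour of the covariates. Theorem~\ref{thm:tour} gives almost sure convergence with no condition on the covariate law. Theorem~\ref{thm:order} shows that, for comparisons based on a total order, this estimator is consistent for all distributions whenever some estimator is. All proofs are in the appendix.

\subsection{Related works}

\paragraph{Covariate-conditional win statistics.}
The estimand and the nearest-neighbor estimator are those of \citet{EJ}. \citet{Parnas} use the same comparison for policy learning, and \citet{LW} estimate covariate-specific win ratios under censoring by kernel smoothing.

\paragraph{Matching methods.}
The large-sample theory of matching for mean differences starts with \citet{AI}. It now includes $L^2$ consistency \citep{Sharpnack}, limit theorems for growing and fixed numbers of matches \citep{LDH,CH}, and rates on unbounded supports without strict overlap \citep{Viel}. These works give sufficient conditions, for Euclidean covariates and linear contrasts. In finite dimension, \citet{Stone} removed continuity from nearest-neighbor regression by a cone argument, which we reuse. Our hub-free condition is a bounded-outcome analogue of his domination condition on the weights.

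\paragraph{Nearest neighbors in infinite dimension.}
\citet{CG} related nearest-neighbor classification to the Lebesgue differentiation property. \citet{Preiss} showed that this property can fail for a Gaussian measure, and \citet{PRT} obtained a much stronger, uniform failure for certain spectra. In the other direction, differentiation holds in measure if the ratios of consecutive eigenvalues are bounded away from $1$ \citep{PT}, and almost everywhere under faster decay \citep{Tiser}. We are not aware of an earlier necessary and sufficient condition. Two ideas in our proof come from this literature: integrating out the leading coordinates, and building an exceptional set from blocks of comparable eigenvalues. Describing a nearest neighbor by an exponential tilt is standard in rate-distortion theory \citep{DK}. The term ``hub'' is from \citet{RNI}.

\paragraph{Universal procedures.}
Modified nearest-neighbor rules are universally consistent for prediction in separable metric spaces \citep{HKSW}; the rule of \citet{Blanchard} limits how often a point is reused. Short tours have been used in two-sample testing \citep{BMG}, and \citet{Chatterjee} combines an ordering of the sample with Lusin's theorem. Our tour pairing builds on these ideas. The treatment of ties, which has no counterpart for means, is specific to pairwise comparisons.

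\section{Causal inference framework and pairing estimators}\label{sec:frame}

\subsection{Definitions and assumptions}

We observe i.i.d.\ triples $(X_i,T_i,Y_i)$, $i\le n$. The covariates have law $\mu$ on a complete separable metric space $(\cX,d)$. The treatment is binary, with propensity score $\pi(x)=\P(T_i=1\mid X_i=x)$. The potential outcomes $Y_i(0),Y_i(1)$ lie in a Borel subset $\cY$ of a Polish space. The following assumption is in force throughout.

\begin{assumption}\label{hyp}
$Y_i=Y_i(T_i)$, the pair $(Y_i(0),Y_i(1))$ is independent of $T_i$ given $X_i$, and $0<\pi(X_i)<1$ almost surely.
\end{assumption}

In an RCT, $\pi$ is constant; the RCT is balanced if $\pi=1/2$. A \emph{win function} is a Borel map $w:\cY^2\to[0,1]$. The main example comes from a total order $\succ$ and a credit $c\in[0,1]$ for ties:
\[
w_c(y|y')=\one\{y\succ y'\}+c\,\one\{y=y'\}\,.
\]
Let $P_t^x$ be the law of $Y_i(t)$ given $X_i=x$. We set
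\[
h(x,x')=\iint w(y|y')\,P_1^x(dy)\,P_0^{x'}(dy')\,,\qquad \tau_\star(x)=h(x,x)\,,\qquad \tau_\star=\E[\tau_\star(X_i)]\,.
\]
For $w_0$, $\tau_\star$ is the probability of a strict win. For $w_{1/2}$, $2\tau_\star-1$ is the Net Benefit. The continuity condition of \citet{EJ} concerns the functions
\[
q_1(x,y)=\int w(y'|y)\,P_1^x(dy')\,,\qquad q_0(x,y)=\int w(y|y')\,P_0^x(dy')\,.
\]

\paragraph{Notations.}
$B(x,r)$ is the closed ball. An estimator is consistent if it converges to $\tau_\star$ in probability. For patients $i,j$ in different arms, $W_{ij}$ equals $w(Y_i|Y_j)$ if $T_i=1$ and $w(Y_j|Y_i)$ otherwise.

\subsection{Nearest-neighbor pairing}

Fix a nondecreasing sequence of positive integers $k=k_n$ with $k_n/n\to0$. Patient $i$ ranks the others by $d(X_i,X_j)$, breaking ties with independent uniform variables $V_{ij}$. Let $J(i)$ contain the first $k$ patients of the other arm, or all of them if there are fewer. The estimator is
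\begin{equation}\label{eq:nn}
\tNN=\frac1n\sum_{i=1}^n\frac1k\sum_{j\in J(i)}W_{ij}\,.
\end{equation}
The case $k=1$ is the estimator of \citet{EJ}.

\subsection{From continuity to regular models}

The estimand involves $h$ on the diagonal, whereas pairs of distinct patients typically lie off it. Some link between the two is needed, even on the real line.

\begin{example}\label{ex:ties}
Consider an RCT with $X_i$ uniform on $[0,1]$ and $Y_i(t)=(X_i,t)$, ordered lexicographically. At equal covariates the first endpoint is tied and the second favors treatment, so $\tau_\star=1$. Between distinct patients the first endpoint always decides. The symmetry $x\mapsto1-x$ then gives $\E[\tNN]\to1/2$.
\end{example}

\begin{definition}[Regular models]\label{def:reg}
A function $\Delta$ on $\cX^2$ \emph{vanishes near the diagonal} if for every $\eps>0$ there are $\delta>0$ and a Borel set $K$ with $\mu(K)\ge1-\eps$ such that $|\Delta(x,x')|\le\eps$ for all $x,x'\in K$ with $d(x,x')\le\delta$. The model is \emph{regular} if $h(x,x')-\tau_\star(x)$ vanishes near the diagonal. It is \emph{symmetrically regular} if $h(x,x')+h(x',x)-2\tau_\star(x)$ does.
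\end{definition}

\begin{proposition}\label{prop:reg}
The following statements hold for every $\mu$.
\begin{enumerate}
\item The model is regular if, for one $t\in\{0,1\}$, either $q_t(\cdot,y)$ is continuous for all $y$, or the laws $(P_t^x)_x$ are dominated by a common $\sigma$-finite measure.
\item Regular models are symmetrically regular.
\item If $w(y|y')=\frac12+\frac12\sgn(u(y)-u(y'))$ for a Borel map $u:\cY\to\R$, then every model is symmetrically regular.
\end{enumerate}
\end{proposition}

The domination condition covers discrete outcomes, outcomes with conditional densities, and mixed outcomes such as event times truncated at a fixed horizon. The dependence on $x$ need only be measurable.

\section{Consistency of nearest-neighbor pairing}\label{sec:nn}

\subsection{An exact condition in RCT and observational settings}

We first describe where matches come from. Let $X,X'\sim\mu$ and $V$ uniform on $[0,1]$ be independent. The rank of $X'$ as seen from $X$ is $U=U(X,X',V)$, where
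\[
U(x,x',v)=\mu\{z:d(x,z)<d(x,x')\}+v\,\mu\{z:d(x,z)=d(x,x')\}\,.
\]
Given $X$, this rank is uniform on $[0,1]$. For $0<p<1$, let $\nu_p$ be the law of $X'$ given $U\le p$. It is the law of a patient drawn from the fraction $p$ of the population closest to a random patient.

\begin{definition}[Hub-free laws]
The law $\mu$ is \emph{hub-free} if for every $\eps>0$ there is $\delta>0$ such that $\mu(A)\le\delta$ implies $\sup_p\nu_p(A)\le\eps$.
\end{definition}

\begin{theorem}[Nearest neighbors, exact condition]\label{thm:nn}
Let Assumption~\ref{hyp} hold.
\begin{enumerate}
\item \emph{Continuous models.} If $q_0(\cdot,y)$ and $q_1(\cdot,y)$ are continuous for all $y$, then $\tNN$ is consistent, whatever $\mu$.
\item \emph{Regular models.} For a given $\mu$, the following are equivalent:
\begin{enumerate}
\item $\mu$ is hub-free;
\item $\tNN$ is consistent for every propensity score, win function and regular model;
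\item $\tNN$ is consistent in every balanced RCT with binary outcomes and $w(y|y')=\one\{y>y'\}$.
\end{enumerate}
\item \emph{Finite dimension.} Every law on a finite-dimensional normed space is hub-free.
\end{enumerate}
\end{theorem}

The proof of points 1 and 2(b) also shows that averaging over arm $t$ alone estimates $\E[\tau_\star(X_i)\mid T_i=t]$. Condition (a) involves neither $\pi$ nor $k_n$. When it fails, neither randomization nor additional neighbors restore consistency for all models.

\subsection{Gaussian functional covariates}

Let $\mu$ be Gaussian on a separable Hilbert space, with positive covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We count them by dyadic bands:
\[
N_i=\#\{j:2^{-i}<\lambda_j\le2^{1-i}\}\,,\qquad i\in\mathbb Z\,.
\]

\begin{theorem}[Gaussian dichotomy]\label{thm:gauss}
The law $\mu$ is hub-free if and only if $\sup_iN_i<\infty$. If $\sup_iN_i=\infty$, then for every $\eps>0$ there is a Borel set $A$ with $\mu(A)\le\eps$ such that the following holds. In any RCT with $w(y|y')=\one\{y>y'\}$ and
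\begin{equation}\label{eq:bad}
(Y(1),Y(0))=\begin{cases}(2,1)&\text{if }X\notin A\,,\\(0,3)&\text{if }X\in A\,,\end{cases}
\end{equation}
we have
\[
\tau_\star\ge1-\eps\qquad\text{and}\qquad\liminf_{n\to\infty}\E[\tNN]=0\,.
\]
If moreover $N_i/\log i\to\infty$, then $A$ can be chosen so that $\tNN\to0$ in probability.
\end{theorem}

\begin{example}
The spectrum $\lambda_j=\exp(-j^\gamma)$ gives a hub-free law exactly when $\gamma\ge1$. The last statement of the theorem applies when $0<\gamma<1$, and when $\lambda_j\sim Cj^{-s}$ for any $s>1$. It therefore covers Brownian motion in $L^2[0,1]$. Complete pairing converges to $(1-\mu(A))^2$ in \eqref{eq:bad}, so here it is the matching that reverses the recommendation.
\end{example}

The mechanism is a shrinkage of the matches. Along a standardized principal component, the match of a patient with coordinate $x$ is approximately $\mathcal N(ax,1-a)$, where $a\in[0,1]$ measures how well the sample resolves that component. Across patients, the match has variance $1-a(1-a)$. Well resolved and unresolved components are thus undistorted, while partly resolved ones are too concentrated. If many components are partly resolved at once, the matches can be told apart from the population.

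The same proof gives a statement with no causal content.

\begin{corollary}\label{cor:diff}
For a Gaussian law $\mu$ on a separable Hilbert space,
\[
\frac1{\mu(B(x,r))}\int_{B(x,r)}|f-f(x)|\,d\mu\longrightarrow0\quad\text{in $\mu$-measure as }r\to0
\]
holds for every bounded Borel $f$ if and only if $\sup_iN_i<\infty$.
\end{corollary}

\section{Estimation \textit{via} tour pairing}\label{sec:tour}

\subsection{Consistency for every covariate law}

Hubs arise because one patient can be the nearest neighbor of many others. On a cycle, everyone has exactly two neighbors. This suggests the following procedure.
\begin{enumerate}
\item Compute a minimum spanning tree of $X_1,\dots,X_n$. List the patients in depth-first order and close the list into a cycle. Make all choices by a fixed measurable rule that ignores treatments and outcomes.
\item For each patient $i$, let $i^+$ and $i^-$ be the first patients of the other arm met going forward and backward along the cycle.
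\item Return
\[
\tT=\frac1{2n}\sum_{i=1}^n\big(W_{ii^+}+W_{ii^-}\big)\,,
\]
or $0$ if an arm is empty.
\end{enumerate}
Step 1 is the classical spanning-tree heuristic for the traveling salesman problem \citep[see][]{RSL}. The procedure takes $O(n^2)$ distance evaluations and operations, and has no tuning parameter.

\begin{theorem}[Tour pairing]\label{thm:tour}
Under Assumption~\ref{hyp}, $\tT\to\tau_\star$ almost surely for every $\mu$ and every symmetrically regular model.
\end{theorem}

This includes all the models of Theorem~\ref{thm:nn}, as well as the trial \eqref{eq:bad}. Looking in both directions gives $h(x,x')$ and $h(x',x)$ the same asymptotic weight. For a real score, ties broken by a small covariate mismatch are then shared equally between wins and losses.

\subsection{Which clinical orders can be estimated?}

We now ask whether some other estimator could dispense with regularity altogether. A \emph{score} for a total order $\succ$ is a Borel map $u:\cY\to\R$ such that $y\succ y'$ if and only if $u(y)>u(y')$.

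\begin{theorem}[Universal consistency]\label{thm:order}
Let $w=w_c$ for a Borel total order on $\cY$.
\begin{enumerate}
\item If $\cY$ is countable, or if $c=1/2$ and the order has a score, then $\tT\to\tau_\star$ almost surely under Assumption~\ref{hyp} alone.
\item In every other case, no sequence of estimators is consistent in all balanced RCTs with covariates uniform on $[0,1]$.
\end{enumerate}
\end{theorem}

A lexicographic hierarchy of real endpoints, each with at least two values, has a score exactly when all endpoints but the last are countable (Appendix~\ref{app:order}). The Net Benefit for ``death, then number of hospitalizations, then a continuous biomarker'' can therefore be estimated for every distribution. With a continuous endpoint higher in the hierarchy, some restriction on the model is unavoidable. The domination condition of Proposition~\ref{prop:reg} is then enough.

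\section{Conclusion and open directions}

Nearest-neighbor pairing is consistent for all regular models exactly when the covariate law is hub-free, and for Gaussian covariates this can be read off the spectrum. Tour pairing needs no condition on the covariate law, and it handles every total order for which a universally consistent estimator exists. These results concern consistency only. They do not say how large the hub bias is at realistic sample sizes, and the model \eqref{eq:bad} is necessarily discontinuous. It would be useful to quantify this bias, and to find the analogue of Theorem~\ref{thm:gauss} for the supremum norm.

\appendix

\section{Proof: regular models}\label{app:reg}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
By Lusin's theorem, a Borel map $f$ from $\cX$ to a separable metric space is uniformly continuous on compact sets of measure arbitrarily close to $1$. Hence $\mathrm{dist}(f(x),f(x'))$ vanishes near the diagonal. Vanishing near the diagonal is preserved by finite sums, by domination, and by exchanging $x$ and $x'$.

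\emph{Point 2.} We have
\[
h(x',x)-\tau_\star(x)=[h(x',x)-\tau_\star(x')]+[\tau_\star(x')-\tau_\star(x)]\,.
\]
The last bracket vanishes near the diagonal. So the model is regular if and only if $h(x',x)-\tau_\star(x)$ vanishes near the diagonal. This gives point 2, and allows us to take $t=0$ in point 1.

\emph{Point 1.} If $q_0(\cdot,y)$ is continuous, then so is $x'\mapsto h(x,x')=\int q_0(x',y)P_1^x(dy)$. By separability, $\sup_{d(x,x')<\delta}|h(x,x')-\tau_\star(x)|$ is Borel in $x$. It tends to $0$ pointwise as $\delta\to0$, hence in measure, which gives regularity. In the dominated case, the laws $P_0^x$ have jointly measurable densities $f(x)$. These form a Borel map into a separable $L^1$ space, and $|h(x,x')-\tau_\star(x)|\le\|f(x)-f(x')\|_1$.

\emph{Point 3.} For $(v_0,v_1)\in(0,1)^2$, let $F_t(x)$ be the $v_t$-quantile of $u$ under $P_t^x$, regarded as a function of $(v_0,v_1)$. Then
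\begin{equation}\label{eq:sign}
h(x,x')+h(x',x)=1+\frac12\iint\Big[\sgn\big(F_1(x)-F_0(x')\big)+\sgn\big(F_1(x')-F_0(x)\big)\Big]dv_0\,dv_1\,.
\end{equation}
The map $x\mapsto(F_0(x),F_1(x),\one\{F_0(x)=F_1(x)\})$ is Borel into the separable space of measurable functions $(0,1)^2\to\R^3$, metrized by convergence in measure. Take a compact $K$ with $\mu(K)\ge1-\eps$ on which it is continuous.

Let $x_n,x_n'\to x$ in $K$, and consider the bracket in \eqref{eq:sign} at $(x_n,x_n')$. On $\{F_1(x)\ne F_0(x)\}$, it converges in measure to $2\sgn(F_1(x)-F_0(x))$. On $\{F_1(x)=F_0(x)\}$, outside a set of vanishing measure, we have $F_1(x_n)=F_0(x_n)$ and $F_1(x_n')=F_0(x_n')$, so the two signs cancel. Thus the restriction of \eqref{eq:sign} to $K^2$ is continuous at every diagonal point. Compactness provides the uniform $\delta$ of Definition~\ref{def:reg}.
\end{proof}

\section{Proof: nearest neighbors and hub-free laws}

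We use the following fact twice. Rank $n'$ independent draws from $\mu$ from the viewpoint of an independent $X\sim\mu$, and let $l<n'$. Their ranks $U$ are i.i.d.\ uniform and independent of $X$. Given $X$ and the $(l+1)$-th smallest rank $U_{(l+1)}=p$, the first $l$ draws, in random order, are i.i.d.\ draws conditioned on $U\le p$. Hence
\begin{equation}\label{eq:mix}
\E\big[\text{number of the $l$ nearest draws lying in }A\big]=l\,\E\big[\nu_{U_{(l+1)}}(A)\big]\,.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:nn}]
Since $0<\pi<1$ almost surely, the covariate laws of both arms are equivalent to $\mu$. Almost surely, each ball around $X_1$ therefore contains an asymptotically positive fraction of each arm. As $k/n\to0$,
\begin{equation}\label{eq:radius}
|J(1)|=k\ \text{ eventually}\,,\qquad\max_{j\in J(1)}d(X_1,X_j)\to0\qquad\text{almost surely}\,.
\end{equation}

\noindent\textbf{Control of the noise.}
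Let $\mathcal F$ be generated by the covariates, treatments and tie-breaking variables. Given $\mathcal F$, the outcomes are independent. Changing $Y_j$ changes $\tNN$ by at most $(1+\kappa_j)/n$, where $\kappa_j=\#\{i:j\in J(i)\}/k$. Since $\sum_j\kappa_j^2=k^{-2}\sum_{i,i'}|J(i)\cap J(i')|$, the Efron--Stein inequality gives
\[
\E\big[\mathrm{Var}(\tNN\mid\mathcal F)\big]\le\frac2n+\E\Big[\frac{|J(1)\cap J(2)|}{k^2}\Big]\,.
\]
If $T_1\ne T_2$, the two sets are disjoint. If $X_1\ne X_2$, they are eventually disjoint by \eqref{eq:radius}. Otherwise $X_1=X_2$ is almost surely an atom of $\mu$, and the number $n''$ of patients of the other arm at this atom grows linearly. The two sets are then eventually independent uniform $k$-subsets of these patients, with expected intersection $k^2/n''$. By dominated convergence, $\tNN-\E[\tNN\mid\mathcal F]\to0$ in $L^2$.

Set $\Delta(x,x')=\max\{|h(x,x')-\tau_\star(x)|,|h(x',x)-\tau_\star(x)|\}\le1$. By exchangeability, \eqref{eq:radius} and the law of large numbers for $\tau_\star(X_i)$, consistency follows once
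\[
\beta_n=\E\Big[\frac1k\sum_{j\in J(1)}\Delta(X_1,X_j)\Big]\longrightarrow0\,.
\]
The same reduction applies to the part of \eqref{eq:nn} coming from one arm.

\medskip\noindent\textbf{Point 1.}
By dominated convergence, $\Delta(x,x')\to0$ as $x'\to x$. Then \eqref{eq:radius} gives $\beta_n\to0$.

\medskip\noindent\textbf{Point 2, (a) implies (b).}
Fix $\eps\in(0,1)$. Choose $\eta>0$ with $\P(\pi(X_1)\notin[2\eta,1-2\eta])\le\eps$, and then an integer $L$ with $(L-1)\eta\ge4/\eps$. By Appendix~\ref{app:reg}, both $\Delta$ and $\pi(x)-\pi(x')$ vanish near the diagonal. Using (a), we can find $K$ and $\delta>0$ such that $\mu(K^c)\le\eps$, $\sup_p\nu_p(K^c)\le\eps/L$, and
\[
\Delta(x,x')\le\eps\,,\quad|\pi(x)-\pi(x')|\le\eta\qquad\text{for }x,x'\in K\text{ with }d(x,x')\le\delta\,.
\]
Let $\mathcal L$ contain the $Lk$ patients nearest to patient $1$, from either arm. Let $n_{\rm out}$ count those with covariates outside $K$. By \eqref{eq:mix}, $\E[n_{\rm out}]\le\eps k$. With probability at least $1-3\eps-o(1)$, we have $X_1\in K$, $\pi(X_1)\in[2\eta,1-2\eta]$, $n_{\rm out}\le k$, and all of $\mathcal L$ lies within distance $\delta$ of $X_1$.

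On this event, condition on the covariates, the tie-breaking variables and $T_1$. The number of members of $\mathcal L$ in the other arm is a sum of independent Bernoulli variables with mean at least $(L-1)k\eta\ge4k/\eps$. By Chebyshev's inequality, it is below $k$ with probability at most $\eps$. Otherwise $J(1)\subset\mathcal L$, and the average in $\beta_n$ is at most $\eps+n_{\rm out}/k$. Thus $\limsup\beta_n\le6\eps$.

\medskip\noindent\textbf{Point 2, (b) implies (c).}
Binary outcomes give regular models by Proposition~\ref{prop:reg}.

\medskip\noindent\textbf{Point 2, (c) implies (a).}
In the balanced RCT, define the finite measures
\[
\bar\nu_n(A)=\E\Big[\frac1k\sum_{j\in J(1)}\one_A(X_j)\;\Big|\;T_1=0\Big]\,,\qquad n\ge2\,,
\]
which are absolutely continuous with respect to $\mu$. With $Y(1)=\one_A(X)$ and $Y(0)=0$, we have $\tau_\star=\mu(A)$ and $\E[\tNN]=\frac12\mu(A)+\frac12\bar\nu_n(A)+o(1)$. So (c) implies $\bar\nu_n(A)\to\mu(A)$ for every Borel $A$. By the Vitali--Hahn--Saks theorem, $\sup_n\bar\nu_n(A)\to0$ as $\mu(A)\to0$.

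Given $p$, let $n\ge2$ be the largest integer with $k_n/(n-1)\ge p$. Then $p>k_{n+1}/n\ge k_n/(2(n-1))$. Condition on $(X_1,X_2,V_{12})$ with $U(X_1,X_2,V_{12})\le p$. The expected number of treated patients ranked before patient $2$ is at most $(n-2)p/2\le k/2$. By Markov's inequality, patient $2$ is treated and belongs to $J(1)$ with probability at least $1/4$. Therefore
\[
\bar\nu_n(A)\ge\frac{(n-1)p}{4k}\,\nu_p(A)\ge\frac18\,\nu_p(A)\,,
\]
which proves (a).

\medskip\noindent\textbf{Point 3.}
We follow \citet{Stone}. The $\mu$-density of $\nu_p$ at $x'$ is $\P(U(X,x',V)\le p)/p$. Partition the unit sphere into $\gamma<\infty$ Borel sets of diameter less than $1$. Let $C$ be one of the corresponding cones with apex $x'$, the apex excluded. If $x,z\in C$ and $\|z-x'\|\le\|x-x'\|$, then $\|x-z\|<\|x-x'\|$. Hence, for $x\in C$,
\[
U(x,x',v)\ge\mu\{z\in C:\|z-x'\|\le\|x-x'\|\}\,.
\]
The points $x\in C$ at which the right side is at most $p$ have mass at most $p$. The event $X=x'$ contributes $\mu\{x'\}\,\P(V\mu\{x'\}\le p)\le p$. So $\nu_p\le(\gamma+1)\mu$.
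\end{proof}

\section{Proof: Gaussian covariates}

By translation we may assume that $\mu$ is centered, and we restrict the space to its support. The finite-rank case follows from point 3 of Theorem~\ref{thm:nn} and the classical differentiation theorem. We therefore assume infinitely many $\lambda_j>0$.

We use standardized coordinates in the eigenbasis. Under $\mu$ they are i.i.d.\ standard normal, and $\|x-z\|^2=\sum_j\lambda_j(x_j-z_j)^2$. Spheres are $\mu$-null and nonempty open sets have positive mass, so there is a unique $r_p(x)$ with $\mu(B(x,r_p(x)))=p$. Given a radius function $r(\cdot)$, we draw $X\sim\mu$ and then $X'\sim\mu(\cdot\mid B(X,r(X)))$. For $r=r_p$, the law of $X'$ is $\nu_p$.

We use two standard facts \citep{Bog}: $\mu$ is log-concave, and $\mu(B(x,r))\le\mu(B(0,r))$ (Anderson's inequality).

For a center $x$ and $\theta>0$, put
\[
a_j=\frac{\theta\lambda_j}{1+\theta\lambda_j}\,,\qquad S_j(z)=\frac{\theta\lambda_j}2(z_j-x_j)^2\,.
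\]
Completing the square gives
\begin{equation}\label{eq:norm}
\int e^{-S_j}d\mu=\sqrt{1-a_j}\;e^{-a_jx_j^2/2}\,.
\end{equation}
Let $Q$ be the probability measure proportional to $e^{-\sum_jS_j}\mu$. Under $Q$, with $\xi_j$ i.i.d.\ standard normal,
\begin{equation}\label{eq:tilt}
z_j=a_jx_j+\sqrt{1-a_j}\,\xi_j\,,\qquad S_j=\frac{a_j}2\big(\xi_j-\sqrt{1-a_j}\,x_j\big)^2\,.
\end{equation}

\subsection{Bounded eigenvalue counts}

Assume $\sup_iN_i<\infty$. Then there is an integer $M$ with $\lambda_{j+M}\le\lambda_j/2$ for all $j$. With $\psi(u)=\min(u,u^{-1/2})$, summing over dyadic bands gives
\begin{equation}\label{eq:psi}
\sup_{\theta>0}\sum_j\psi(\theta\lambda_j)<\infty\,.
\end{equation}
For $b\ge1$, let
\[
G_b=\Big\{x:\ x_j^2\le bj^{1/4}\ \text{ and }\ \sum_{i\le j}x_i^2\le bj\ \text{ for all }j\Big\}\,.
\]
By the Borel--Cantelli lemma and the strong law, $\mu(G_b)\to1$ as $b\to\infty$. Below, the constants $C_b$ and the meaning of ``small'' depend only on $b$ and the spectrum. For small $r$, set
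\[
\ell=\ell(r)=\max\{j:\lambda_j\ge jr^2\}\,,\qquad\theta=\theta(r)=\ell/r^2\,.
\]
Note that $\ell\to\infty$ as $r\to0$. The next lemma says that the ball around a match is not much heavier than the ball around the patient.

\begin{lemma}\label{lem:ball}
Let $x\in G_b$, let $r$ be small, and let $X'\sim\mu(\cdot\mid B(x,r))$. Then $\mu(B(x,r))\ge\mu(B(0,e^{-b}r))$ and
\[
\E\Big[\log_+\frac{\mu(B(X',r))}{\mu(B(x,r))}\Big]\le C_b\Big(1+\sum_j\psi(\theta\lambda_j)(1+x_j^2)\Big)\,.
\]
\end{lemma}

\begin{proof}
Let $\varphi(z)$ be the standard Gaussian density of $(z_1,\dots,z_\ell)$. If $\|z-x\|\le2r$, then $\sum_{j\le\ell}(z_j-x_j)^2\le4/\ell$. Since $\sum_{j\le\ell}x_j^2\le b\ell$, the Cauchy--Schwarz inequality gives $C_b^{-1}\le\varphi(z)/\varphi(x)\le C_b$.

Let $v_r$ be the volume of $\{v\in\R^\ell:\sum_{j\le\ell}\lambda_jv_j^2\le r^2\}$. For any center $x'$, write
\[
R_{x'}(z)=\frac\theta2\sum_{j>\ell}\lambda_j(z_j-x_j')^2\,,\qquad Z(x')=\int e^{-R_{x'}}d\mu=\prod_{j>\ell}\sqrt{1-a_j}\,e^{-a_jx_j'^2/2}\,.
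\]
Suppose $\|x'-x\|\le r$, and let $F\ge0$ depend only on $(z_j)_{j>\ell}$. Integrating out the first $\ell$ coordinates shows that $\int_{B(x',r)}F\,d\mu$ is within a factor $C_b$ of
\begin{equation}\label{eq:section}
v_r\,\varphi(x)\int F\,\big(1-2R_{x'}/\ell\big)_+^{\ell/2}\,d\mu\,.
\end{equation}
For $s\ge0$ we have $(1-2s/\ell)_+^{\ell/2}\le e^{-s}$. If also $s\le\sqrt\ell$ and $\ell\ge16$, then $(1-2s/\ell)^{\ell/2}\ge e^{-s-2}$.

Since $\theta\lambda_{\ell+1}<\ell(\ell+1)$, we have $a_{\ell+1+i}\le\min(1,4\ell^22^{-i/M})$ for $i\ge0$. Hence, for small $r$,
\begin{equation}\label{eq:tail}
\sum_{j>\ell}a_j(1+x_j^2)\le C_b\,\ell^{1/4}\log\ell\le\sqrt\ell\,.
\end{equation}
By \eqref{eq:tilt} and Markov's inequality, $Q(R_x\le\sqrt\ell)\ge1/2$. So \eqref{eq:section} yields
\begin{equation}\label{eq:two}
\mu(B(x,r))\ge C_b^{-1}v_r\varphi(x)Z(x)\,,\qquad\mu(B(x',r))\le C_b\,v_r\varphi(x)Z(x')\,.
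\end{equation}
It also shows that the law of $(X_j')_{j>\ell}$ is at most $C_b$ times the corresponding marginal of $Q$. The expectation in the lemma is therefore at most
\[
C_b+C_b\sum_{j>\ell}a_j\,\E_Q|z_j^2-x_j^2|\,.
\]
By \eqref{eq:tilt}, $\E_Q(z_j-x_j)^2\le(1-a_j)(1+x_j^2)$ and $\E_Q(z_j+x_j)^2\le4(1+x_j^2)$. The Cauchy--Schwarz inequality and $a_j\sqrt{1-a_j}\le\psi(\theta\lambda_j)$ give the second claim.

For the first claim, the same integration with $\varphi\le\varphi(0)$ gives $\mu(B(0,e^{-b}r))\le e^{-b\ell}v_r\varphi(0)Z(0)$. On the other hand, $\varphi(x)Z(x)\ge e^{-(b\ell+\sqrt\ell)/2}\varphi(0)Z(0)$ by \eqref{eq:tail}. The claim follows from \eqref{eq:two} once $\ell$ is large.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:gauss} and Corollary~\ref{cor:diff}]
Let $\rho$ be small, and suppose $\rho\le r(x)\le e^b\rho$ on $G_b$. Since $\lambda_{j-iM}\ge2^i\lambda_j$, we have $\ell(e^b\rho)\ge\ell(\rho)-C_b$. So $\theta(r(x))$ is within a factor $C_b$ of $\theta(\rho)$, and $\psi(\theta(r(x))\lambda_j)\le C_b\psi(\theta(\rho)\lambda_j)$. Integrate Lemma~\ref{lem:ball} over $x\in G_b$, and use \eqref{eq:psi} and Markov's inequality. For every $D>1$,
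\begin{equation}\label{eq:recip}
\P\Big(\mu\big(B(X',r(X))\big)>D\,\mu\big(B(X,r(X))\big)\Big)\le\mu(G_b^c)+\frac{C_b}{\log D}\,.
\end{equation}
This applies to $r=r_p$ for small $p$, with $\rho=r_p(0)$, by Anderson's inequality and the first claim of the lemma. It also applies to a small constant radius.

For $r=r_p$, the law of $(X,X')$ is at most $\mu\otimes\mu/p$. Outside the event in \eqref{eq:recip}, $\mu(B(X',\|X-X'\|))\le Dp$. For each $x'$, the points $x$ with $\mu(B(x',\|x-x'\|))\le Dp$ have mass at most $Dp$. Hence, for every Borel $A$,
\begin{equation}\label{eq:contig}
\P(X'\in A)\le D\mu(A)+\mu(G_b^c)+C_b/\log D\,.
\end{equation}
Choose first $b$, then $D$, then $\mu(A)$. This makes $\nu_p(A)$ uniformly small for all $p$ below a threshold depending on $b$. Above the threshold, use $\nu_p\le\mu/p$. So $\mu$ is hub-free.

For a constant radius $r$, outside the event in \eqref{eq:recip}, the density of $(X,X')$ with respect to $\mu\otimes\mu$ is at most $D\one\{\|x-x'\|\le r\}/\mu(B(x',r))$. So \eqref{eq:contig} holds again. Apply it to the complement of a compact set of large measure on which $f$ is continuous. We obtain $\E|f(X')-f(X)|\to0$ as $r\to0$.
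\end{proof}

\subsection{Unbounded eigenvalue counts}

Define
\[
\bar s(\theta)=\frac12\sum_ja_j(2-a_j)\,,\qquad\Gamma(\theta)=\frac12\sum_j\big(-\log(1-a_j)-a_j+a_j^2\big)\,.
\]
Since $\sum_j\lambda_j<\infty$, the function $\Gamma$ is finite, continuous and increasing from $0$ to $\infty$, and $\bar s(\theta)/\theta\to0$ as $\theta\to\infty$. Let $I_i$ be the set of indices counted by $N_i$. For $\xi$ standard normal, put $p_0=\P(|\xi|\le1)$ and $p_1=\P(|\xi|\le5/\sqrt{21})>p_0$. Let
\[
A_i=\Big\{x:\ \#\{j\in I_i:|x_j|\le1\}\ge\frac{p_0+p_1}2N_i\Big\}\,.
\]
By Hoeffding's inequality, $\mu(A_i)\le e^{-c_0N_i}$ for an absolute constant $c_0>0$.

\begin{lemma}\label{lem:hub}
Consider a sequence of values $\theta\in[2^i,2^{i+1})$ along which $N_i\to\infty$. Suppose either that $r=r_p$ with $\log p+\Gamma(\theta)$ bounded, or that $r$ is the constant $(2\bar s(\theta)/\theta)^{1/2}$. Then $\P(X'\in A_i)\to1$.
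\end{lemma}

\begin{proof}
For $j\in I_i$ we have $1\le\theta\lambda_j\le4$, so $1/2\le a_j\le4/5$. Hence $m=\sum_ja_j^2\ge N_i/4\to\infty$. We take $X$ as the center in \eqref{eq:norm} and \eqref{eq:tilt}; the symbols $O_\P$ and $o_\P$ refer to its randomness. Let $E$ be empty or a pair of indices in $I_i$, varying arbitrarily along the sequence. Set
\[
S^E=\sum_{j\notin E}S_j\,,\qquad Z^E=\int e^{-S^E}d\mu\,,\qquad\Lambda^E(s)=\log\mu\{S^E\le s\}\,.
\]
The function $\Lambda^E$ is nondecreasing. It is concave, because $S^E$ is convex and $\mu$ is log-concave.

\medskip\noindent\textbf{The slope of $\Lambda^E$.}
By \eqref{eq:tilt}, $S^E$ is a sum of independent variables under $Q$. Its mean is
\[
\frac12\sum_{j\notin E}a_j\big(1+(1-a_j)X_j^2\big)=\bar s+O_\P(\sqrt m)\,.
\]
Its variance $\sum_{j\notin E}a_j^2(\frac12+(1-a_j)X_j^2)$ is at least $(m-2)/2$ and is $O_\P(m)$. The third absolute central moments sum to at most $C\sum_ja_j^3(1+|X_j|^3)=O_\P(m)$. The Berry--Esseen error is thus $O_\P(m^{-1/2})$. For fixed $D,\delta>0$, it follows that $Q(s-\delta\sqrt m\le S^E\le s)$ is bounded away from $0$ in probability, uniformly over $|s-\bar s|\le D\sqrt m$. Moreover,
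\[
Z^Ee^{s-\delta\sqrt m}\,Q(s-\delta\sqrt m\le S^E\le s)\le\mu\{S^E\le s\}\le Z^Ee^s\,.
\]
As $\delta$ is arbitrary, for every fixed $D$,
\begin{equation}\label{eq:lin}
\sup_{|s-\bar s|\le D\sqrt m}\big|\Lambda^E(s)-\log Z^E-s\big|=o_\P(\sqrt m)\,.
\end{equation}
By concavity, every chord slope of $\Lambda^E$ within this window lies between the slopes over the two adjacent intervals of length $\sqrt m$. Applying \eqref{eq:lin} with $D+1$ shows that all these slopes, even over very short chords, are uniformly $1+o_\P(1)$.

\medskip\noindent\textbf{Location of the radius.}
Let $s^*=\theta r(X)^2/2$. We claim that $s^*=\bar s+O_\P(\sqrt m)$. For the constant radius, $s^*=\bar s$. Otherwise $\Lambda^\emptyset(s^*)=\log p=-\Gamma+O(1)$. By \eqref{eq:norm},
\[
\log Z^\emptyset+\bar s=-\Gamma+\zeta\sqrt m\,,\qquad\zeta=-\frac1{2\sqrt m}\sum_ja_j(X_j^2-1)\,,\qquad\E[\zeta^2]=\frac12\,.
\]
So \eqref{eq:lin} gives $\Lambda^\emptyset(\bar s\pm D\sqrt m)=-\Gamma+\sqrt m\,(\pm D+\zeta+o_\P(1))$. By monotonicity, $\P(|s^*-\bar s|>D\sqrt m)\le\P(|\zeta|\ge D-1)+o(1)$, which proves the claim.

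\medskip\noindent\textbf{Two coordinates of the match.}
Now let $E$ be a pair, and put $S_E=\sum_{j\in E}S_j$. The value $\Lambda^E(s^*)$ is finite since $s^*>0$. Given $X$, the density of $(X_j')_{j\in E}$ with respect to the standard Gaussian law is proportional to
\[
g(z)=\exp\big\{\Lambda^E(s^*-S_E(z))-\Lambda^E(s^*)\big\}\le1\,.
\]
For $z\sim\mu$ independent of $X$, the variable $S_E(z)$ is bounded in probability. The previous two steps then show that $g(z)-e^{-S_E(z)}\to0$ in probability, hence in $L^1$. By \eqref{eq:norm}, $\int e^{-S_E}d\mu\ge\frac15\exp(-\sum_{j\in E}X_j^2/2)$, which is bounded away from $0$ in probability. So the conditional law of $(X_j')_{j\in E}$ is within $o_\P(1)$ of the corresponding marginal of $Q$ in total variation.

Average over $X$ and use \eqref{eq:tilt}. Up to $o(1)$ in total variation, $(X_j')_{j\in E}$ consists of independent centered Gaussians with variances $1-a_j(1-a_j)\le21/25$. The error is uniform over pairs, because $E$ was an arbitrary sequence of pairs. The fraction of $j\in I_i$ with $|X_j'|\le1$ therefore has mean at least $p_1-o(1)$ and variance $o(1)$. Chebyshev's inequality concludes the proof.
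\end{proof}

\begin{proof}[End of the proofs of Theorem~\ref{thm:gauss} and Corollary~\ref{cor:diff}]
Suppose $\sup_iN_i=\infty$, and let $\eps\in(0,1)$. Choose an infinite set $\mathcal I$ of positive integers with $\sum_{i\in\mathcal I}e^{-c_0N_i}\le\eps$. Then $N_i\to\infty$ along $\mathcal I$, and $A=\bigcup_{i\in\mathcal I}A_i$ satisfies $\mu(A)\le\eps$.

Apply Lemma~\ref{lem:hub} with $\theta=2^i$, $i\in\mathcal I$. With $p=e^{-\Gamma(\theta)}$, it gives $\sup_p\nu_p(A)=1$, so $\mu$ is not hub-free. With the constant radii, which tend to $0$, it shows that the convergence in Corollary~\ref{cor:diff} fails for $f=\one_A$.

In the trial \eqref{eq:bad}, $\tau_\star=1-\mu(A)$, and any pair with a member in $A$ is a loss. Let $n'$ be the size of the arm opposite to patient $1$. Then $n'>k$ with probability tending to $1$. By \eqref{eq:mix}, applied given the treatments,
\[
\E[\tNN]\le\E\big[\one\{n'>k\}\,\nu_{U_{(k+1)}}(A^c)\big]+o(1)\,.
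\]
Given $n'>k$, we have $\E[U_{(k+1)}]=(k+1)/(n'+1)$ and $\E[1/U_{(k+1)}]=n'/k$. So $\log U_{(k+1)}=-\log(n/k)+O_\P(1)$. Lemma~\ref{lem:hub} holds for arbitrary sequences $p$, hence uniformly when $\log p+\Gamma(\theta)$ ranges over a bounded set. Therefore $\E[\tNN]\to0$ along any sequence $n\to\infty$ for which
\[
\log(n/k_n)=\Gamma(\theta)+O(1)\qquad\text{for some $\theta$ with }\lfloor\log_2\theta\rfloor\in\mathcal I\,.
\]
Since $k_n$ is nondecreasing, $\log(n/k_n)$ tends to infinity with upward steps of at most $\log2$. The first $n$ at which it reaches $\Gamma(2^i)$, for $i\in\mathcal I$, thus form such a sequence. If $N_i/\log i\to\infty$, we may let $\mathcal I$ contain all large integers. Then every large $n$ qualifies, with $\theta=\Gamma^{-1}(\log(n/k_n))$.
\end{proof}

\section{Proof: tour pairing}

\begin{proof}[Proof of Theorem~\ref{thm:tour}]
For each $n$, relabel the patients along the cycle, with indices modulo $n$. Given the covariates, the pairs $(T_i,Y_i)$ remain independent.

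\medskip\noindent\textbf{The tour is short.}
Let $\bar d=\min(d,1)$. A minimum spanning tree for $d$ is also one for $\bar d$. By the triangle inequality, the $\bar d$-length of the cycle is at most twice that of the tree. Cover all but $\eps$ of the mass of $\mu$ by $C_\eps<\infty$ balls of radius $\eps$. Connecting points within each ball first gives a spanning tree of $\bar d$-length at most $2\eps n+C_\eps+\#\{\text{uncovered points}\}$. By the strong law,
\begin{equation}\label{eq:short}
\frac1n\sum_i\bar d(X_i,X_{i+1})\to0\qquad\text{almost surely}\,.
\end{equation}

\noindent\textbf{Truncation.}
Grouping comparisons by the arc of the cycle that they span, we get $\tT=\frac1n\sum_i\sum_{l=1}^{n-1}\omega_{il}W_{i,i+l}$, where
\[
\omega_{il}=\frac12\one\{T_i\ne T_{i+l}\}\Big(\prod_{i<j<i+l}T_j+\prod_{i<j<i+l}(1-T_j)\Big)\,.
\]
Let $\hat\tau_L(w)$ be this sum restricted to $l\le L$, for fixed $L<n$. The weights sum to at most $n$, so
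\begin{equation}\label{eq:trunc}
0\le\tT-\hat\tau_L(w)\le1-\hat\tau_L(1)\,.
\end{equation}
Changing one pair $(T_j,Y_j)$ changes $\hat\tau_L(w)$ by at most $2L^2/n$. By McDiarmid's inequality given the covariates, and the Borel--Cantelli lemma, $\hat\tau_L(w)-\E[\hat\tau_L(w)\mid X_1,\dots,X_n]\to0$ almost surely.

\medskip\noindent\textbf{The conditional mean.}
With $\pi_j=\pi(X_j)$, the conditional mean of $\omega_{il}W_{i,i+l}$ is
\[
\frac12\Big(\prod_{i<j<i+l}\pi_j+\prod_{i<j<i+l}(1-\pi_j)\Big)\Big(\pi_i(1-\pi_{i+l})h(X_i,X_{i+l})+(1-\pi_i)\pi_{i+l}h(X_{i+l},X_i)\Big)\,.
\]
Given $\eps$, take $K$ and $\delta<1$ from Definition~\ref{def:reg} for the function
\[
|h(x,x')+h(x',x)-2\tau_\star(x)|+|\pi(x)-\pi(x')|\,.
\]
Call $i$ good if $X_i,\dots,X_{i+L}$ all lie in $K\cap B(X_i,\delta)$. For good $i$ and $l\le L$, the conditional mean is within $C_L\eps$ of $c_l(X_i)\tau_\star(X_i)$, where
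\[
c_l=\pi(1-\pi)\big(\pi^{l-1}+(1-\pi)^{l-1}\big)\,.
\]
The fraction of indices that are not good is at most
\[
\frac{L+1}n\#\{i:X_i\notin K\}+\frac L{n\delta}\sum_i\bar d(X_i,X_{i+1})\,.
\]
By \eqref{eq:short}, its limit superior is at most $(L+1)\eps$ almost surely. Letting $\eps\to0$ gives $\hat\tau_L(w)\to\int\sum_{l\le L}c_l(x)\tau_\star(x)\,\mu(dx)$ almost surely. The same argument applies to the constant win function $1$. Finally, $\sum_{l\ge1}c_l=1$ wherever $0<\pi<1$. Letting $L\to\infty$ in \eqref{eq:trunc} concludes the proof.
\end{proof}

\section{Proof: clinical orders}\label{app:order}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Point 1 follows from Proposition~\ref{prop:reg} and Theorem~\ref{thm:tour}. For point 2, write $\Omega=\{0,1\}^{\mathbb N}$.

\medskip\noindent\textbf{Reduction to a testing problem.}
\citet{Louveau} proved that a Borel total order either admits an order-preserving Borel embedding into lexicographic $\Omega$, or contains a continuously embedded copy of lexicographic $\Omega\times\{0,1\}$. In the first case it has a score, by the ternary embedding of $\Omega$ into $\R$.

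If the order has no score, let $\iota:\Omega\times\{0,1\}\to\cY$ be an embedding of the second kind, and put $\tau'=1$. In the remaining case, $\cY$ is uncountable and $c\ne1/2$. We then take a Borel injection $\iota_0:\Omega\to\cY$, and put $\iota(z,t)=\iota_0(z)$ and $\tau'=c$.

To a random pair $(X,Z)\in[0,1)\times\Omega$ with $X$ uniform, associate the balanced RCT with $Y(t)=\iota(Z,t)$. If $Z$ is conditionally nonatomic given $X$, two conditionally independent copies are distinct and exchangeable, so $\tau_\star=1/2$. If $Z$ is a Borel function of $X$, then $\tau_\star=\tau'\ne1/2$. Thresholding a universally consistent estimator would thus give tests $\phi_n\in\{0,1\}$ with $\E[\phi_n]\to0$ under every law of the first type, and $\E[\phi_n]\to1$ under every law of the second type.

\medskip\noindent\textbf{No such tests exist.}
We use a random construction in the spirit of \citet{DG}. We define integers $1=b_1<b_2<\cdots$, each dividing the next, and sample sizes $n_1<n_2<\cdots$. Suppose $b_1,\dots,b_s$ are chosen. In a \emph{stage-$s$ law}, the $j$-th bit of $Z$ is a function of $\lfloor b_jX\rfloor$ for $j\le s$, and the later bits are fair coins, independent of each other and of $X$. There are finitely many such laws, all of the first type. Choose $n_s$ so that $\E[\phi_{n_s}]\le1/s$ under each of them. Then choose $b_{s+1}\ge sn_s^2$.

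Take independent fair bits $e_{j,l}$, and define the random Borel function $f(x)=(e_{j,\lfloor b_jx\rfloor})_{j\ge1}$. Consider $n_s$ observations with $Z=f(X)$. Outside an event of probability at most $1/s$, the values $\lfloor b_{s+1}X_i\rfloor$ are distinct, and then so are the values $\lfloor b_jX_i\rfloor$ for each $j>s$. Given such covariates and the bits $(e_{j,l})_{j\le s}$, the $Z_i$ have exactly their conditional distribution under a stage-$s$ law. Averaging over $f$ therefore gives $\E[\phi_{n_s}]\le2/s$.

However, every realization of $f$ defines a law of the second type. By dominated convergence the same average tends to $1$, a contradiction.
\end{proof}

\paragraph{Lexicographic hierarchies.}
Write $\cY=\mathcal C\times\cY'$, where $\cY'\subset\R$ is the last endpoint and has at least two values. If $\mathcal C$ is countable, take positive summable weights $(\alpha_z)_{z\in\mathcal C}$ and a strictly increasing $\Phi:\R\to(0,1)$. Then $u(z,y)=\sum_{z'\prec z}\alpha_{z'}+\alpha_z\Phi(y)$ is a score. If $\mathcal C$ is uncountable and $y<y'$ in $\cY'$, a score would give uncountably many disjoint intervals $(u(z,y),u(z,y'))$. This is impossible, by the classical argument against utility representations of lexicographic preferences.

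\end{document}
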